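\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator{\re}{Re}
\begin{document}

\title{Differentially Transcendental Waiting Time Densities in M/G/1-FIFO Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With uniform service times, the equilibrium M/G/1 waiting time density is piecewise elementary. We prove that with Pareto (Lomax), lognormal, non-exponential Weibull, inverse Gaussian or truncated normal service times on $(0,\infty)$, it satisfies no algebraic differential equation on any interval, at any stable load. For two broad classes of service densities we determine exactly when such an equation exists. Gamma service, for example, admits one if and only if the shape is rational. The same statements hold for renewal densities.
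\end{abstract}

Customers reach a single FIFO server in a Poisson stream of rate $\lambda$. Their service times have density $\theta(x)$, Laplace transform $\Theta(s)$ and mean $1/\mu$, with $0<\rho=\lambda/\mu<1$. The equilibrium waiting time $W$ has an atom at $0$ and a density $f(x)$ for $x>0$, determined by the Pollaczek--Khinchine formula
\[
\int_0^\infty e^{-sx}\,\mathbb{P}\{W\le x\}\,dx=\frac{1-\rho}{s-\lambda+\lambda\Theta(s)}.
\]
Erlang's formula inverts this for constant service. Finch \cite{Fi} inverted it for uniform service, one interval at a time, and contrasted the outcome with Ramsay's definite integral \cite{Ra} for Pareto service. Which other service laws allow a finite formula?

Call a function \emph{D-algebraic} on an interval if it satisfies
\[
P(x,y,y',\dots,y^{(r)})=0
\]
there for some nonzero complex polynomial $P$. Call it \emph{holonomic} if $P$ can be taken linear in $y,\dots,y^{(r)}$. Analytic D-algebraic functions are closed under arithmetic, composition, functional inversion, differentiation and indefinite integration \cite{Os,Ru}. They include the elementary functions and, for fixed parameters, the Bessel, incomplete gamma, hypergeometric, elliptic and Painlev\'e functions. A density that is D-algebraic on no interval therefore has no finite expression in these terms, even piecewise.

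Say that $\theta$ is \emph{sectorial} if it extends holomorphically to a sector $|\arg x|\le2\varepsilon$, with $|\theta(x)|\le C|x|^{\eta-1}e^{C|x|}$ there, for some $\varepsilon,\eta>0$.

\begin{theorem}
Let $\beta$ be real and assume one of the following.
\begin{enumerate}
\item[(i)] $\theta$ is sectorial and, for large $x$, is given by a convergent series
\[
\theta(x)=e^{-\beta x}x^{\gamma}\sum_{n\ge0}c_nx^{-n/q}
\]
with $\gamma$ real and $q$ a positive integer. In this case put $b=\infty$.
\item[(ii)] On $(0,b)$, the function $e^{\beta x}\theta(x)$ is a finite product of real powers of algebraic functions, each positive and analytic on $(0,b)$.
\end{enumerate}
If $e^{\beta x}\theta(x)$ is, on $(0,b)$, a finite linear combination of rational powers of $x$, then $f$ is holonomic on $(0,b)$. Otherwise $f$ is D-algebraic on no subinterval of $(0,b)$. This holds at every load $0<\rho<1$.
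\end{theorem}

\begin{theorem}
Suppose that service times are lognormal, or Weibull with shape $k\ne1$, or normal conditioned to be positive. Then, at every load $0<\rho<1$, the density $f$ is D-algebraic on no subinterval of $(0,\infty)$.
\end{theorem}

Both theorems also hold with $f$ replaced by the renewal density $\sum_{n\ge1}\theta^{*n}$, and the proofs treat the two functions together. Since $\mathbb{P}\{W>x\}$ is the Cram\'er--Lundberg ruin probability, they apply to that function as well. Here are some instances.
\[
\begin{array}{lll}
\text{service law}&\theta(x)\text{ proportional to}&f\text{ is D-algebraic}\\ \hline
\text{gamma}&x^{p-1}e^{-x}&\text{iff }p\in\mathbb{Q}\\
\text{beta (for }0<x<1)&x^{p-1}(1-x)^{r-1}&\text{iff }p\in\mathbb{Q},\ r\in\mathbb{Z}\\
\text{Weibull}&x^{k-1}\exp(-x^k)&\text{iff }k=1\\
\text{Pareto (Lomax)}&(1+x)^{-p-1}&\text{never}\\
\text{inverse gamma}&x^{-p-1}e^{-1/x}&\text{never}\\
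\text{inverse Gaussian}&x^{-3/2}e^{-\beta x-1/x}&\text{never}\\
\text{lognormal}&x^{-1}\exp(-(\ln x)^2/2\sigma^2)&\text{never}
\end{array}
\]

Put
\[
\ell(s)=1-cs,\qquad D(s)=\ell(s)-\Theta(s),
\]
where $c=1/\lambda$ for the queue and $c=0$ for the renewal density. In both cases $c\neq1/\mu$. Let $u(x)$, $x>0$, be the inverse transform of $1/D$. Expanding in powers of $\Theta/\ell$ gives
\begin{equation}\label{series}
u=\sum_{n\ge0}\theta^{*n}*\frac{(-\lambda)^{n+1}x^ne^{\lambda x}}{n!}
\qquad\text{or}\qquad u=\sum_{n\ge1}\theta^{*n},
\end{equation}
respectively. For the queue, $\mathbb{P}\{W\le x\}=-(1-\rho)u(x)/\lambda$. It is thus enough to study $u$.

If $\theta$ is sectorial, rotating the ray of integration shows that $\Theta(s)=O(|s|^{-\eta})$, and hence
\begin{equation}\label{big}
D(s)\sim\ell(s)\qquad\text{as }s\to\infty,\quad|\arg s|\le\tfrac\pi2+\varepsilon.
\end{equation}
Let $\Gamma$ be the boundary of $\{|s|\ge R_0,\ |\arg s|\le\frac\pi2+\varepsilon\}$, oriented upward, with $R_0$ large. Then
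\begin{equation}\label{inv}
\theta(x)=\frac1{2\pi i}\int_\Gamma e^{xs}\Theta(s)\,ds,\qquad
u(x)=\frac1{2\pi i}\int_\Gamma\frac{e^{xs}}{D(s)}\,ds.
\end{equation}
In particular $u$ is analytic, so an equation valid on one interval is valid on $(0,\infty)$.

When $\Theta$ has a branch point, the obstruction to such an equation comes from zeros of $D$ on other sheets. Sectors below lie on the Riemann surface of $\log s$, and closed subsectors have finite opening.

\begin{lemma}\label{poles}
Let $V$ be meromorphic for $|\arg s|<\psi$, where $\pi<\psi\le\infty$. Assume that $V$ is bounded for large $s$ with $|\arg s|\le\frac\pi2+\varepsilon$. Assume also that, for some integer $N\ge0$, $s^NV(s)$ is bounded near $0$ in each closed subsector. If $u(x)=\frac1{2\pi i}\int_\Gamma e^{xs}V(s)\,ds$ is D-algebraic, then the poles of
\[
\varphi(y)=\frac{V(ye^{-i\pi})-V(ye^{i\pi})}{2\pi i},\qquad|\arg y|<\psi-\pi,
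\]
have bounded order and lie over finitely many points of $\C$.
\end{lemma}

\begin{proof}
Differentiating $u$ $N$ times, we may take $N=0$. Whenever the segment of integration contains no pole, put
\[
v_{\alpha,L}(x)=\int_0^{Le^{i\alpha}}e^{-xy}\varphi(y)\,dy.
\]
For a small $\delta>0$, push $\Gamma$ into $\re s\le-\delta$, except for a loop along the two edges of $[-\delta,0]$. Only finitely many poles are crossed. Subtracting their residues from $u$ leaves a D-algebraic function
\[
v(x)=v_{0,\delta}(x)+O(e^{-\delta x}),\qquad x\to+\infty.
\]
This estimate, like the other contour estimates below, also holds for each derivative.

Let $\I$ be the set of polynomials $Q(x,Y,Y',\dots)$ for which $Q(v)$ is exponentially small as $x\to+\infty$. It is a nonzero $\C[x]$-module. We first describe it along other rays.

Take $M$ greater than the degree of $Q$ in $x$. In $x^{-M}Q$, replace $x^{-m}$ by $y^{m-1}/(m-1)!$, replace $Y^{(j)}$ by $(-y)^j\varphi(y)$, and replace products by convolutions along $[0,y]$. The resulting function $Q^\sharp(y)$ is holomorphic on the connected open set of those $y$ for which $(0,y]$ contains no pole. For $x=te^{-i\alpha_0}$, with $|\alpha-\alpha_0|<\frac\pi2$ and $t\to+\infty$, the convolution theorem gives
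\[
x^{-M}Q(v_{\alpha,L})=\int_0^{Le^{i\alpha}}e^{-xy}Q^\sharp(y)\,dy+O\big(e^{-Lt\cos(\alpha-\alpha_0)}\big).
\]
A bounded function whose Laplace transform is exponentially small vanishes almost everywhere near $0$. Also $v_{\alpha,L}-v_{\alpha_0,\delta'}$ is exponentially small along this ray for small $\delta'$, by Cauchy's theorem. By analytic continuation of $Q^\sharp$, we obtain $Q\in\I$ if and only if $Q^\sharp\equiv0$. Moreover, along $x=te^{-i\alpha_0}$,
\begin{equation}\label{alt}
\begin{array}{ll}
Q(v_{\alpha,L})=O\big(t^Me^{-Lt\cos(\alpha-\alpha_0)}\big)&\text{if }Q\in\I,\\[3pt]
Q(v_{\alpha,L})\text{ is not exponentially small}&\text{if }Q\notin\I.
\end{array}
\end{equation}

Fix a segment $(0,Le^{i\alpha_0}]$ that contains poles $y_1,\dots,y_m$, none at its endpoint. Choose $\tau>0$ so small that the sector $|\arg y-\alpha_0|\le\tau$, $|y|\le L$ contains no other pole, and that $L'=L\cos\tau$ exceeds every $|y_j|$. Write $v_\pm=v_{\alpha_0\pm\tau,L}$. By the residue theorem,
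\[
v_+=v_-+S+O(e^{-L't}),\qquad S=\sum_jr_j(x)e^{-xy_j},
\]
where the polynomial $r_j\neq0$ has degree one less than the order of the pole $y_j$. Expand
\[
Q(Y+S)=\sum_\omega e^{-\omega x}Q_\omega(Y).
\]
The $\omega$ are sums of the $y_j$, so $e^{-\omega x}=e^{-|\omega|t}$.

If $Q\in\I$, then $Q_\omega\in\I$ for all $|\omega|<L'$. Indeed, suppose $\omega$ is an exception of least modulus. By (\ref{alt}), both $Q(v_+)$ and the earlier terms of $Q(v_-+S)$ are $e^{-L't}$ times at most a power of $t$. The later terms are exponentially smaller than $e^{-|\omega|t}$. Hence $Q_\omega(v_-)$ is exponentially small, contradicting (\ref{alt}).

The same statement applies to each $Q_\omega\in\I$. By induction, for every $n\ge1$, the coefficient of $e^{-\omega x}$ in $Q(Y+nS)$ lies in $\I$ when $|\omega|<L'$. This coefficient is a polynomial in $n$, so its linear part lies in $\I$ too. Taking $\omega=y_j$, we find
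\begin{equation}\label{lin}
\sum_{i}\frac{\partial Q}{\partial Y^{(i)}}\,\Big(\frac d{dx}-y_j\Big)^{i}r_j(x)\in\I.
\end{equation}
This holds for every $Q\in\I$ and every pole $y_j$, on any ray.

Choose $Q\in\I\setminus\{0\}$ of least total degree in $Y,Y',\dots$, and let $h$ be its order. The degree is positive, because a nonzero polynomial in $x$ is not exponentially small. If the conclusion of the lemma failed, some $h+1$ of the functions $r_j(x)e^{-xy_j}$ would be linearly independent. Their Wronskian is an exponential times a nonzero polynomial $w(x)$. Cramer's rule in (\ref{lin}) gives $w\,\partial Q/\partial Y^{(i)}\in\I$, and so $\partial Q/\partial Y^{(i)}\in\I$, for every $i$. This contradicts the choice of $Q$.
\end{proof}

When $\psi=\infty$ and $V=1/D$, the lemma yields:
\begin{equation}\label{same}
\begin{array}{c}
\text{outside a finite subset of }\C\setminus\{0\},\\
1/D\text{ has the same principal part on every sheet.}
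\end{array}
\end{equation}
The argument now splits according to the tail of $\theta$.

\section{Case One (power series tails)}

We prove Theorem 1.

Hypothesis (ii) reduces to hypothesis (i), provided complex $\theta$, $\beta$ and $\ell$ are allowed. Choose a small $\alpha>0$ such that the ray $\arg x=\alpha$ misses the zeros, poles and branch points of the algebraic functions involved. Then $\theta$ continues, through small values of $|x|$, to a thin sector about that ray. It is $O(|x|^{\eta-1})$ at $0$ by integrability, and Puiseux expansion gives the series required at $\infty$. On bounded sectors,
\[
|\theta^{*n}(x)|\le C^n|x|^{n\eta-1}/\Gamma(n\eta).
\]
Thus (\ref{series}) shows that $u$ is analytic on $(0,b)$ and continues to the ray. The substitution $g(x)\mapsto e^{i\alpha}g(e^{i\alpha}x)$ respects convolution and D-algebraicity, and it replaces $\ell(s)$ by $\ell(e^{-i\alpha}s)$. Multiplication by $e^{\beta x}$ respects both as well, and replaces $\ell(s)$ by $\ell(s-\beta)$.

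We may therefore assume (i), with $\beta=0$, with $\theta$ complex-valued and with $\ell$ a nonzero polynomial. Formulas (\ref{big}) and (\ref{inv}) remain valid.

If $\theta$ is a finite combination of rational powers, then $1/D$ is algebraic and hence holonomic. Integration by parts in (\ref{inv}) shows that $u$ is holonomic.

Conversely, suppose that $u$ is D-algebraic. Fix $R$ inside the region of convergence of the series for $\theta$. Continue $\Theta$ to every sheet by integrating along $[0,R]$, then along $|x|=R$, then outward along $\arg x=-\arg s$. On each closed sector, $\Theta(s)=O(e^{C|s|})$ at $\infty$ and $\Theta(s)=O(|s|^{-C})$ at $0$. For $|x|\ge R$ we have $\theta(xe^{-2\pi iq})=\omega\,\theta(x)$, where $\omega=e^{-2\pi iq\gamma}$. Hence
\[
D(se^{2\pi iq})-\omega D(s)\quad\text{is entire, of exponential type.}
\]
If $\gamma$ is rational, enlarge $q$ so that $\omega=1$. With $\zeta=s^{1/q}$, it follows that $D$ has one of three forms:
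\[
\begin{array}{lll}
\text{(a)}&D=A(s)+s^{-\gamma}B(\zeta),&\gamma\notin\mathbb{Q},\ B\not\equiv0;\\
\text{(b)}&D=A(s)\log\zeta+B(\zeta),&A\not\equiv0;\\
\text{(c)}&D=B(\zeta).&
\end{array}
\]
Here $A$ is entire, $B$ is entire apart from a possible pole at $0$, and both are $O(e^{C|s|})$ at $\infty$. In each form, $D$ has a leading term $Cs^a$ or $Cs^a\log s$ at $0$, with $a$ real and $C\ne0$. So Lemma \ref{poles} applies and (\ref{same}) holds.

\medskip\noindent\emph{Form (a) is impossible.}
If $A\equiv0$, then $q$ turns multiply $D$ by $\omega\ne1$, so $B$ has finitely many zeros by (\ref{same}). By Hadamard's theorem, $B$ is a rational function times the exponential of a polynomial. This is incompatible with (\ref{big}), as $\gamma$ is irrational.

If $A\not\equiv0$, put $\chi=s^{-\gamma}B/A$. Its modulus is a single-valued function of $\zeta\ne0$, and is not constant because $B/A$ has integer order at $\zeta=0$. A subharmonic function bounded above on $\C\setminus\{0\}$ is constant. So neither $|\chi|<1$ nor $|\chi|>1$ holds everywhere, and $|\chi|=1$ at some point. The powers of $\omega$ are dense in the unit circle and $\chi$ is an open map. Near that point there are therefore infinitely many points at which $A\ne0$ and $\chi=-\omega^{-n}$ for some $n$. At each, the branch $A(1+\omega^n\chi)$ of $D$ vanishes and the branch $A(1+\omega^{n+1}\chi)$ does not. This contradicts (\ref{same}).

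\medskip\noindent\emph{Form (b) is impossible.}
Put $\chi=B/A$, a meromorphic function of $\zeta$. Among the branches of $D$ are
\[
A\cdot(\chi+\log\zeta+2\pi in),\qquad n\in\mathbb{Z}.
\]
If $\chi$ is constant, (\ref{same}) forces $A$ to have finitely many zeros. Hadamard's theorem then contradicts (\ref{big}), because of the logarithm.

Otherwise $\zeta e^{\chi}$ has an isolated essential singularity, either at a pole of $\chi$ or, if $\chi$ is entire, at $\infty$. It omits $0$ nearby, so by Picard's theorem it equals $1$ at infinitely many points. At each of these, one branch of $D$ vanishes to higher order than the next. Again (\ref{same}) is contradicted.

\medskip\noindent\emph{Form (c).}
Take $q$ minimal such that $D$ is a single-valued function of $\zeta=s^{1/q}$. If $q=1$, moving $\Gamma$ to the left in (\ref{inv}) shows that $\theta$ is a polynomial plus $O(e^{-x})$. Its convergent expansion then makes it a polynomial, and we are done. If $B$ has finitely many zeros, Hadamard's theorem and (\ref{big}) show that $B$ is a Laurent polynomial. Then $\Theta$, and so $\theta$, is a finite combination of rational powers, and we are done again.

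It remains to exclude the case in which $q\ge2$ and $B$ has infinitely many zeros. Let $d\le q$ be the order of growth of $B$. It equals the exponent of convergence of the zeros. Otherwise the exponential factor in Hadamard's product would dominate, whereas $B\sim\ell(\zeta^q)$ in an open sector.

Let $\xi=e^{2\pi i/q}$ and $Q_n(\zeta)=B(\xi^n\zeta)/B(\zeta)$. By (\ref{same}), $Q_n$ has finitely many zeros and poles, and equals $1$ at all but finitely many zeros of $B$. Thus $Q_n=R_ne^{h_n}$, with $R_n$ rational and $h_n$ a polynomial of degree at most $d$. For $0<n<q$, minimality gives $Q_n\not\equiv1$. The zeros of $Q_n-1$ then force $\deg h_n=d\ge1$.

Let $a$ be the leading coefficient of $h_1$. As $Q_n(\zeta)=\prod_{j<n}Q_1(\xi^j\zeta)$, the coefficient of $\zeta^d$ in $h_n$ is
\[
a\,(1+\xi^d+\dots+\xi^{(n-1)d}).
\]
Since $Q_q\equiv1$, we have $\xi^d\ne1$. Along the zeros of $B$, both $\re(a\zeta^d)$ and $\re(a(1+\xi^d)\zeta^d)$ are $o(|\zeta|^d)$. So $\xi^d$ is real, and hence equals $-1$. Then $\deg h_2<d$, which forces $q=2$. Now $d$ is odd and at most $2$, so $d=1$.

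Choose a sector $\Sigma$ of positive opening in which $B\sim\ell(\zeta^2)$ and $\re(a\zeta)/|\zeta|$ is bounded away from $0$. The two sectors complementary to $\Sigma\cup(-\Sigma)$ have opening less than $\pi$. By the Phragm\'en--Lindel\"of theorem, a meromorphic function of order at most $1$ with finitely many poles is rational if it has polynomial growth on $\Sigma\cup(-\Sigma)$.

If $\re(a\zeta)<0$ on $\Sigma$, this applies to $B$, since $B(-\zeta)=Q_1(\zeta)B(\zeta)$. But $B$ has infinitely many zeros. If $\re(a\zeta)>0$ on $\Sigma$, it applies to the odd function
\[
\frac1{B(\zeta)}-\frac1{B(-\zeta)},
\]
which has finitely many poles by (\ref{same}) and is asymptotic to $1/\ell(\zeta^2)$ on $\Sigma$. An odd rational function cannot be asymptotic to an even one. Theorem 1 is proved.

\section{Case Two (lognormal; Weibull with $k<1$)}

\emph{Lognormal service.} The density continues to every sheet, with
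\[
|\theta(te^{i\alpha})|=e^{\alpha^2/2\sigma^2}\theta(t).
\]
Integrating along $\arg x=-\arg s$ shows that $\Theta(e^w)$ is entire and is bounded by $\exp((\operatorname{Im}w)^2/2\sigma^2)$. It also shows that, on each closed sector,
\[
D(s)\sim\ell(s)\quad(s\to\infty),\qquad D(s)\sim(1/\mu-c)\,s\quad(s\to0).
\]
So Lemma \ref{poles} applies with $\psi=\infty$, and $D$ has finitely many zeros with $|\arg s|\le\pi$.

Suppose that $u$ is D-algebraic. Then all zeros of $D$ lie over finitely many points and have bounded multiplicity. The zeros of $D(e^w)$ therefore lie in a vertical strip, and there are $O(r)$ of them in $|w|\le r$. Hadamard's theorem gives $D(e^w)=e^{H(w)}\Pi(w)$, where $\deg H\le2$ and $\Pi$ has order at most $1$. By symmetry in the real axis, the coefficient of $w^2$ in $H$ is real. As $w\to+\infty$,
\[
\ln|D(e^w)|=O(w),\qquad\ln|\Pi(w)|=O(w^{3/2}),
\]
so that coefficient vanishes. Hence $|\Theta(e^w)|\le C\exp(C|w|^{3/2})$. By (\ref{inv}) and analytic continuation,
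\[
e^z\theta(e^z)=\frac1{2\pi i}\int_\Gamma e^s\,\Theta(e^{\log s-z})\,ds=O\big(\exp(C'|z|^{3/2})\big),\qquad z\in\C.
\]
The left side is a Gaussian function of $z$, which has order $2$. This is a contradiction.

\medskip\noindent\emph{An entire function.} Both Weibull cases depend on
\[
\Omega(p)=\int_0^\infty\exp(-px-x^\kappa)\,dx,\qquad\kappa>1.
\]
Put $\nu=1/\kappa$ and $\psi_0=(1+\nu)\pi/2$. The function $\Omega$ is entire of order $1/(1-\nu)$. Rotating the ray and applying Watson's lemma gives
\begin{equation}\label{watson}
p\,\Omega(p)=1-\Gamma(\kappa+1)\,p^{-\kappa}+O(|p|^{-2\kappa})
\end{equation}
as $p\to\infty$ in closed subsectors of $|\arg p|<\psi_0$.

In a thin sector about $\arg p=-\psi_0$, write $\Omega=\Omega_0+\Omega_1$. Here $\Omega_0$ is the same integral taken along a ray whose argument slightly exceeds $3\pi\nu/2$. On that ray $\re(px)$ and $\re(x^\kappa)$ are positive, so $\Omega_0$ satisfies (\ref{watson}). The substitution $x=e^{i\pi\nu}t^\nu$ shows that $\Omega_1(p)$ is a nonzero constant times
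\[
M_\nu(z)=\frac1{2\pi i}\int_{\text{Hankel}}\exp(t-zt^\nu)\,t^{\nu-1}dt,\qquad z=pe^{i\pi\nu}.
\]
Wright \cite{Wr} proved that
\[
M_\nu(z)\sim C\,Y^{\nu-1/2}e^{-Y},\qquad Y=(1-\nu)(\nu^\nu z)^{1/(1-\nu)},\qquad C\neq0,
\]
as $z\to\infty$ in closed subsectors of $|\arg z|<\min\{\pi,\frac32\pi(1-\nu)\}$. Our ray corresponds to $\arg z=-\frac12\pi(1-\nu)$, that is, to $\arg Y=-\frac\pi2$.

Let $m(p)$ be holomorphic in the thin sector, with $m(p)\sim Cp^{a}$, where $C\neq0$ and $a$ is real. Taking logarithms turns the equation $\Omega_1(p)=m(p)$ into
\begin{equation}\label{chain}
Y+\big(a(1-\nu)+\tfrac12-\nu\big)\log Y+O(1)=-2\pi in,\qquad n\in\mathbb{Z},
\end{equation}
with a holomorphic left side. By Rouch\'e's theorem, (\ref{chain}) has a unique solution $Y\sim-2\pi in$ for every large \emph{complex} $n$ in a thin sector about the positive axis. The corresponding $p(n)$ is holomorphic in $n$, and $p(n)\sim Cn^{1-\nu}$ with $C\ne0$.

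\medskip\noindent\emph{Weibull service with $k<1$.} Scale the survival function to be $\exp(-x^k)$ and take $\kappa=1/k$. Then
\[
\Theta(s)=p\,\Omega(p),\qquad p=s^{-k},\qquad 1/\mu=\Gamma(\kappa+1).
\]
By (\ref{watson}), $D(s)\sim(1/\mu-c)s$ as $s\to0$ in closed subsectors of
\[
|\arg s|<\psi=\kappa\psi_0=(\kappa+1)\pi/2.
\]
Since $\psi>\pi$, Lemma \ref{poles} applies.

Near the edge $\arg s=\psi$, the equation $D=0$ reads $\Omega_1(p)=m(p)$, where
\[
m(p)=\frac{1-cp^{-\kappa}-p\,\Omega_0(p)}{p}\sim(1/\mu-c)\,p^{-\kappa-1}.
\]
The coefficient of $\log Y$ in (\ref{chain}) is then $\frac12-\kappa<0$. So $\re Y>0$ for large integers $n$, which means $\arg p(n)>-\psi_0$. We obtain zeros $s_n\to0$ of $D$ whose arguments tend to $\psi$ from below. The points $s_ne^{-2\pi i}$ stay in a closed subsector, where $D$ has no zeros near $0$. Hence $\varphi$ has poles at $s_ne^{-i\pi}$, and these lie over infinitely many points. Therefore $u$ is not D-algebraic.

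\section{Case Three (Weibull with $k>1$; truncated normal)}

Now $D$ is entire of finite order, so there are no other sheets. We use the additive structure of its zeros instead.

\begin{lemma}\label{sums}
Let $D$ be entire of finite order and satisfy (\ref{big}). Suppose that $D(s(n))=0$ for all large integers $n$, where $s(n)$ is holomorphic for large $n$ in a sector about the positive axis, and $s(n)\sim Cn^{\alpha}$ there, with $C\ne0$ and $0<\alpha<1$. Then the function $u$ in (\ref{inv}) is not D-algebraic.
\end{lemma}

\begin{proof}
Order $\C$ by real part, breaking ties by imaginary part. List the distinct zeros of $D$ in decreasing order as $p_1,p_2,\dots$, and put $t_j=-\re p_j$. By (\ref{big}) and finiteness of the order, $t_j\to\infty$, $|p_j|=O(t_j)$, and $j$ is bounded by a power of $t_j$ for large $j$. Moving $\Gamma$ to the left gives a termwise differentiable asymptotic expansion of $u$, namely
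\[
\hat u=\sum_jr_j(x)e^{p_jx},
\]
with nonzero polynomials $r_j$.

If $u$ is D-algebraic, then the formal series $\hat u$ satisfies the same equation. Choose $P\ne0$ with $P(\hat u)=0$, of least total degree $d$ in $Y,Y',\dots$. By minimality, the operator
\[
\mathcal L=\sum_i\frac{\partial P}{\partial Y^{(i)}}(\hat u)\,\frac{d^i}{dx^i}
\]
is nonzero. Its leading part is $e^{\sigma x}\mathcal L_0$, where $\mathcal L_0\neq0$ has polynomial coefficients. Only finitely many of the linearly independent functions $r_je^{p_jx}$ are annihilated by $\mathcal L_0$.

Let $u_j$ be the sum of the terms of $\hat u$ before the $j$th. By Taylor's formula, $P(u_j)=-\mathcal L(\hat u-u_j)$, up to terms whose exponents have real part at most $-2t_j+O(1)$. For large $j$, the leading exponent of $P(u_j)$ is therefore $\sigma+p_j$. Consequently
\begin{equation}\label{sum}
\sigma+p_j\text{ is a sum of at most $d$ terms from }p_1,\dots,p_{j-1},
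\end{equation}
with repetitions allowed. So $\sigma$ and all the $p_j$ lie in a finitely generated subgroup of $\C$. Identify it with $\mathbb{Z}^h$ and fix a norm $\|\cdot\|$.

We next bound these norms. Put $T=|\re\sigma|+d|t_1|$, and call $p_i$ large if $t_i\ge T+1$. In (\ref{sum}), the $t_i$ of the large terms add up to at most $t_j+T$, and each is at most $t_j$. For large $p_j$ it follows that
\[
\sum_{\text{large terms}}(t_i-T)\le t_j-T.
\]
The other terms and $\sigma$ have bounded total norm. Induction on $j$ now gives $\|p_j\|\le Kj\,(t_j-T)$ for all large $p_j$, with a suitable constant $K$. Hence $\|s(n)\|=O(n^M)$ for some integer $M$.

For fixed $N$, the finite difference $\Delta^Ns(n)$ lies in the same group and has norm $O(n^M)$. By Cauchy's estimates,
\[
\Delta^Ns(n)\sim C\,\alpha(\alpha-1)\cdots(\alpha-N+1)\,n^{\alpha-N},
\]
and the constant is nonzero. Take $G=hM+1$. By Cramer's rule, the $h+1$ vectors $\Delta^{iG}s(n)\in\mathbb{Z}^h$, $0\le i\le h$, satisfy a nontrivial integer relation with coefficients $O(n^{hM})$. Regard this as a relation among complex numbers. For large $n$, its first nonzero term exceeds the sum of the others in modulus. This is a contradiction.
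\end{proof}

For Weibull service with $k>1$, take $\kappa=k$. Then $D(s)=s\,(\Omega(s)-c)$. Apply (\ref{chain}) with $m=c-\Omega_0$, which is asymptotic to $c$ for the queue and to $-1/s$ for the renewal density. This supplies the zeros required by Lemma \ref{sums}, with $\alpha=1-1/k$.

For a normal law with mean $m$ and variance $\sigma^2$, conditioned to be positive,
\[
\Theta(s)=C\exp(\sigma^2s^2/2-ms)-A(s).
\]
Here $A$ is the integral over the negative half-line, so $A(s)\to0$ in a sector about $\arg s=3\pi/4$. In that sector, the equation $D=0$ becomes
\[
\sigma^2s^2/2-ms+\ln C-\log(\ell(s)+A(s))=-2\pi in.
\]
Rouch\'e's theorem again gives the required zeros, now with $\alpha=\frac12$. This completes the proof of Theorem 2.

\section{Notes}

Earlier work on these service laws produced integrals, series and algorithms. Examples are Ramsay's integral for Pareto service \cite{Ra}, the lognormal ruin calculations of Thorin and Wikstad \cite{TW}, the Weibull renewal series of Smith and Leadbetter \cite{SL}, and the numerical method of Shortle et al.\ \cite{Sh}. Theorems 1 and 2 leave room for definite integrals and infinite series. They show that those integrals and series cannot be evaluated in finite terms of the kind listed at the outset.

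The holonomic half of Theorem 1 is the easy one. For gamma claims of rational shape, explicit formulas were given by Constantinescu, Samorodnitsky and Zhu \cite{CSZ}. Some restriction on the tail is needed in Theorem 1(i), since Abate and Whitt \cite{AW} obtained explicit waiting times for certain long-tailed laws with algebraic transforms. The expansions of those densities at infinity diverge. We do not classify all service laws, or even all holonomic ones, and under hypothesis (ii) we assert nothing beyond $x=b$.

The closest general obstruction known to us is linear. Harris and Sibuya \cite{HS} showed that a function and its reciprocal are both holonomic only if its logarithmic derivative is algebraic. Since the Laplace transform respects holonomy, this can exclude linear equations for $f$ when $\Theta$ is holonomic. Nonlinear equations do not transfer in this way. For Pareto, gamma and inverse Gaussian service, the Pollaczek--Khinchine transform is itself D-algebraic, and in the last two cases it is elementary. The differential transcendence theorems for quadrant walks \cite{DHRS} and reflected Brownian motion (surveyed in \cite{Fr}) concern generating functions or transforms, and rest on difference equations.

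Two ideas used here are borrowed. That singularities of a Borel transform yield solutions of the linearized equation is a principle of \'Ecalle's resurgence theory \cite{Ec,Sa}. In Lemma \ref{poles}, the substitution $Y\mapsto Y+S$ is his Stokes automorphism, in a truncated form that needs no growth assumption on $\varphi$ at infinity. The argument leading to (\ref{sum}) is Ostrowski's \cite{Os}, who used it for Dirichlet series. The finite differences that follow it remove the need to know any arithmetic independence of the zeros, which is why no load has to be excluded.

\section{Addendum}

Finch \cite{Fi} asked whether Erlang's M/D/1 formula has a counterpart for Uniform$[a,b]$ service. One follows from the first series in (\ref{series}), which is familiar in ruin theory \cite{Shiu}. Expand $\Theta^n$ binomially and invert $s^{-n}(s-\lambda)^{-n-1}$ to obtain
\[
\mathbb{P}\{W\le x\}=(1-\rho)\sum_{\substack{i,j\ge0\\ ia+jb\le x}}(-1)^i\binom nj\Big(\frac{\lambda}{b-a}\Big)^{n}\frac{y^{2n}}{(2n)!}\;{}_1F_1(n+1;2n+1;\lambda y),
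\]
where $n=i+j$ and $y=x-ia-jb$. Every term is elementary, and the sum is finite when $a>0$. With $\lambda=2$, $a=\frac1{12}$, $b=\frac7{12}$, differentiating the terms $(i,j)=(0,0)$ and $(1,0)$ gives
\[
\tfrac23e^{2x}-\tfrac43\big(x-\tfrac1{12}\big)e^{2x-1/6},
\]
which agrees with the fragment $f_1$ of \cite{Fi}.

Any positive lower bound on the service time makes (\ref{series}) terminate in the same way. In particular, $f$ is then a pure exponential near $0$. This is why Theorems 1 and 2 concern laws whose support begins at the origin.

\begin{thebibliography}{99}
\bibitem{Fi} S. Finch, M/G/1-FIFO queue with uniform service times, arXiv:2206.11108.
\bibitem{Ra} C. M. Ramsay, Exact waiting time and queue size distributions for equilibrium M/G/1 queues with Pareto service, \emph{Queueing Systems} 57 (2007) 147--155.
\bibitem{Os} A. Ostrowski, \"Uber Dirichletsche Reihen und algebraische Differentialgleichungen, \emph{Math. Z.} 8 (1920) 241--298; English translation, arXiv:2211.02088.
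\bibitem{Ru} L. A. Rubel, A survey of transcendentally transcendental functions, \emph{Amer. Math. Monthly} 96 (1989) 777--788.
\bibitem{Wr} E. M. Wright, The generalized Bessel function of order greater than one, \emph{Quart. J. Math.} 11 (1940) 36--48.
\bibitem{TW} O. Thorin and N. Wikstad, Calculation of ruin probabilities when the claim distribution is lognormal, \emph{ASTIN Bull.} 9 (1977) 231--246.
\bibitem{SL} W. L. Smith and M. R. Leadbetter, On the renewal function for the Weibull distribution, \emph{Technometrics} 5 (1963) 393--396.
\bibitem{Sh} J. F. Shortle, P. H. Brill, M. J. Fischer, D. Gross and D. M. B. Masi, An algorithm to compute the waiting time distribution for the M/G/1 queue, \emph{INFORMS J. Comput.} 16 (2004) 152--161.
\bibitem{CSZ} C. Constantinescu, G. Samorodnitsky and W. Zhu, Ruin probabilities in classical risk models with gamma claims, \emph{Scand. Actuar. J.} (2018) 555--575.
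\bibitem{AW} J. Abate and W. Whitt, Explicit M/G/1 waiting-time distributions for a class of long-tail service-time distributions, \emph{Oper. Res. Lett.} 25 (1999) 25--31.
\bibitem{HS} W. A. Harris and Y. Sibuya, The reciprocals of solutions of linear ordinary differential equations, \emph{Adv. Math.} 58 (1985) 119--132.
\bibitem{DHRS} T. Dreyfus, C. Hardouin, J. Roques and M. F. Singer, On the nature of the generating series of walks in the quarter plane, \emph{Invent. Math.} 213 (2018) 139--203.
\bibitem{Fr} S. Franceschi, How to study reflected Brownian motion in a quadrant via kernel functional equations? A short survey, arXiv:2606.06187.
\bibitem{Ec} J. \'Ecalle, \emph{Les fonctions r\'esurgentes}, I--III, Publ. Math. d'Orsay, 1981--1985.
\bibitem{Sa} D. Sauzin, Resurgent functions and splitting problems, arXiv:0706.0137.
\bibitem{Shiu} E. S. W. Shiu, Calculation of the probability of eventual ruin by Beekman's convolution series, \emph{Insurance Math. Econom.} 7 (1988) 41--47.
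\end{thebibliography}

\end{document}
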